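# Privacy-Optimal Decentralized Meta-Learning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk algorithms let clients with related tasks learn a shared initialization without a server. For $n$ clients and spectral gap $\gamma$, Yang and Kwok state that their algorithm LoDMeta reaches squared meta-gradient norm $O(\epsilon)$ in $O(n\gamma^{-2}\epsilon^{-2})$ hops. Their analysis omits the privacy noise. We propose an algorithm that also sends one model-sized vector per hop and, with the noise included, needs $O(n\gamma^{-1}\epsilon^{-1}\log n)$ expected hops on bounded-degree networks. Under $\rho$-concentrated network privacy against coalitions of fixed size, it reaches gradient norm $O(\Lambda)$ in dimension $d$, where

$$\Lambda=\min_{N}\left\{\frac{|X(N)|}{n}+\left(\frac{|N|\,d}{n^2\rho}\right)^{1/3}\right\}.$$

Here $N$ ranges over sets of clients, and $X(N)$ contains the clients that a coalition can cut off from $N$. We prove a matching lower bound for arbitrary interactive protocols with subexponentially many gradient evaluations. It holds on every connected network when $n\ge d^2/\rho^2$, and without that condition whenever $\Lambda$ exceeds the trusted-server rate by a sufficiently large constant factor.

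## 1 Introduction

Meta-learning [2] finds an initialization from which each client can fit its own task in a few gradient steps. When no server is trusted, the model can be trained by passing it along a random walk. The messages must then be small, and they must reveal little to the clients who receive them.

Yang and Kwok [1] address both needs by keeping optimizer states local and perturbing every update. Their main result, Theorem 4.3, states that $\min_t\mathbb E\|\nabla\mathcal L(w_t)\|^2=O(\epsilon)$ after $O(n\gamma^{-2}\epsilon^{-2})$ hops. The perturbation does not appear in its proof, and with the perturbation the statement fails for small $\epsilon$ (Section 4.1). This leaves open how accurate a private algorithm can be on a given network, and how quickly it can reach that accuracy.

Our contributions are the following.

- We propose GuardMeta, a random-walk algorithm whose hop count is proportional to $1/\epsilon$ instead of $1/\epsilon^2$. Its convergence bound includes the privacy noise, and its privacy guarantee covers coalitions and nonconvex losses.
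- We show that its accuracy is governed by a combinatorial quantity $\Lambda$ of the network. This quantity interpolates between the trusted-server and local-privacy rates and does not involve the spectral gap.
- We prove that $\Lambda$ is optimal up to a factor depending only on the coalition size, in the two regimes given in the abstract. This network-by-network characterization is the main new result.

## 2 Related works

### 2.1 Random-Walk Decentralized Optimization

Without privacy, a $1/\epsilon$ rate is attained by Walkman [4], MC-SAG [5] and RMISO [6]. The last two have bounds in terms of hitting times, which are $O(n/\gamma)$ for symmetric walks. On bounded-degree networks, we obtain an $n/(\gamma\epsilon)$ bound, up to a logarithm, under privacy.

### 2.2 Privacy in Distributed Learning

Network privacy was introduced in [7] and studied for random walks on general graphs in [8]. Canceling Gaussian masks were used for averaging in [9] and for gossip learning in DECOR [10]. For nonconvex losses, DECOR's bound on the squared gradient has leading order $\sqrt d/(n\sqrt\rho)$. Its gain over local privacy requires the graph to stay connected when the curious clients are removed. It also protects against eavesdroppers, which we do not consider. The recent method [11] combines decentralized learning with variance reduction, but protects the whole transcript.

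With a trusted server, private gradient differences give squared gradient norm $\tilde O((\sqrt d/(n\sqrt\rho))^{4/3})$ [12–14]. This can be improved in low dimension using the exponential mechanism [15]. Arora et al. [12] prove a lower bound of order $\sqrt d/(n\varepsilon)$ on the gradient norm and discuss obstacles to beating their upper bound. Menart and Nikolov [16] prove query lower bounds for private oracles.

Our algorithm takes its masks from [9] and its estimator from [12, 14]. The new algorithmic ingredient is the choice of who adds noise and who contributes. Connectivity is a classical obstacle to exact private computation [17], and our guard sets resemble Kleinberg's detection sets [18]. Our lower bound uses hidden random directions as in [19], a valley in the spirit of [20], and the product structure of private protocols as in [21]. We know of no earlier result that determines the optimal accuracy as a function of the network.

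## 3 Proposed Method

### 3.1 Problem Formulation

The clients are the vertices of a public connected graph $\mathcal G=(V,E)$ with $|V|=n$. Client $i$ has a support loss $\ell_i^{\rm s}$ and a query loss $\ell_i^{\rm q}$ on $\mathbb R^d$. As in [1], define

$$u^i_0(w)=w,\qquad u^i_{k+1}(w)=u^i_k(w)-\alpha\nabla\ell^{\rm s}_i(u^i_k(w)),\qquad f_i(w)=\ell_i^{\rm q}(u^i_K(w)).$$

The objective is $\mathcal L=\frac1n\sum_if_i$.

A token moves according to a symmetric transition matrix $P$ supported on the edges and loops of $\mathcal G$. Let $\gamma=1-\sigma_2(P)$, where $\sigma_2(P)$ is the second largest eigenvalue, and let $p=\min_{\{i,j\}\in E}P_{ij}>0$. Up to $q\ge1$ clients may pool their observations while following the protocol.

### 3.2 Reducing Communication Cost

GuardMeta works in rounds. In most rounds it aggregates changes of meta-gradients, which become small as training proceeds. The current model, the gradient estimate and the previous meta-gradient stay at each client. A hop carries one vector in $\mathbb R^d$ and an $O(\log n)$-bit header, which identifies the phase and counts the distinct edges or clients reached in it.

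### 3.3 Protecting Privacy

For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ with a neighbor in $C$. A **branch** is a nonempty connected set $C$ with $|\partial C|\le q$. In particular, $V$ is a branch.

Choose a set $N$ of **guards**, the clients who add noise that does not cancel. A client is **exposed** if it lies in a branch containing no guard. Exposed clients relay messages and receive the model, but contribute no gradients. Write $X(N)$ for the set of exposed clients, and put

$$\Lambda_0=\Big(\frac d{n^2\rho}\Big)^{1/3},\qquad \Lambda=\min_{N\subseteq V}\Big\{\frac{|X(N)|}n+|N|^{1/3}\Lambda_0\Big\}.$$

Then $\min\{1,\Lambda_0\}\le\Lambda\le1$. The constants $G$ and $L$ below are those of Proposition 4.2.

**Algorithm 1 (GuardMeta).** The inputs are $w_0$, a nonempty guard set $N$, a budget $\rho$, and integers $R,\tau\ge1$. For $r=0,\dots,R-1$:

1. **Prepare.**
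   - If $\tau$ divides $r$, set $x_i=\nabla f_i(w_r)$, $\Gamma_r=G$ and $\rho_r=\rho/(2\lceil R/\tau\rceil)$.
   - Otherwise set $x_i=\nabla f_i(w_r)-\nabla f_i(w_{r-1})$, $\Gamma_r=L\|w_r-w_{r-1}\|$ and $\rho_r=\rho/(2R)$.
   - Clip $x_i$ to norm $\Gamma_r$, replace it by $0$ if $i$ is exposed, and put $\sigma_r^2=4\Gamma_r^2/\rho_r$.
2. **Mask.** Walk until every edge has been crossed. Each hop carries a fresh $\mathcal N(0,n\sigma_r^2I)$ vector. The sender subtracts it from its balance $\mathrm{bal}_i$, initially zero, and the receiver adds it to its own.
3. **Collect.** Reset the token to zero and walk until every client has been visited. On its first visit, client $i$ adds $x_i+\mathrm{bal}_i+\zeta_i$. Here $\zeta_i\sim\mathcal N(0,\sigma_r^2I)$ for guards and $\zeta_i=0$ otherwise. Let $\bar x_r$ be the total divided by $n$.
4. **Spread.** Carry $\bar x_r$ until every client has seen it. Each client sets $g_r=\bar x_r$ if $\tau$ divides $r$, and $g_r=g_{r-1}+\bar x_r$ otherwise. It then sets $w_{r+1}=w_r-g_r/(2L)$.

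The output $\hat w$ is uniform on $w_0,\dots,w_{R-1}$. Any client, including an unseen one, can adapt it with $K$ inner steps.

## 4 Theoretical Analysis

### 4.1 Analysis on Convergence Rate and Communication Cost

**Assumption 4.1.** Every support and query loss is bounded below, has gradient norm at most $G_0$, has $M$-Lipschitz gradient, and has $M_2$-Lipschitz Hessian. Moreover, $\alpha\le1/(8KM)$ and $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

The gradient bound replaces the two heterogeneity conditions of [1]. Such a bound is used in the proofs of [1], although it is not listed among the assumptions there.

**Proposition 4.2.** Each $\nabla f_i$ has norm at most $G=2G_0$ and is Lipschitz with constant $L=2M+G_0M_2/M$.

**Theorem 4.3.** Let Assumption 4.1 hold, and put

$$\nu^2=\frac{|N|d}{n^2\rho},\qquad \epsilon_N=G^2\frac{|X(N)|^2}{n^2}+G^2\nu^2+(L\Delta G\nu^2)^{2/3}.$$

For $\epsilon_N\le\epsilon\le L\Delta$, run Algorithm 1 with $R=\lceil L\Delta/\epsilon\rceil$ and $\tau=\lceil1/(8\nu^2R)\rceil$. Then $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le532\,\epsilon$, and the number $T$ of hops satisfies

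$$\mathbb E\,T=O\Big(\Big(\frac1\gamma+\frac1p\Big)\frac{L\Delta\,n\log n}{\epsilon}\Big).$$

On bounded-degree networks with Metropolis weights, $p$ is bounded below by a constant. The bound of [1] then improves by a factor of order $1/(\gamma\epsilon\log n)$, at the same message size.

The restriction on $\epsilon$ is not peculiar to our method. Run LoDMeta in dimension one from $w_0=1$, with zero support losses and query losses $\sqrt{1+w^2}$. Its preconditioner is bounded, so each new iterate is conditionally Gaussian with variance bounded below uniformly in $t$. Hence $\inf_t\mathbb E|\mathcal L'(w_t)|^2>0$, and Theorem 4.3 of [1] cannot hold for all $\epsilon$ at a fixed positive noise level.

### 4.2 Privacy Analysis

The view $\mathcal O_J$ of a set $J$ of clients consists of the public coins, the coins of its members, and the messages they send or receive, with times and endpoints. Let $D_\lambda$ denote Rényi divergence.

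**Definition 4.4.** A protocol is **$(q,\rho)$-private** if

$$D_\lambda\big(\mathcal O_J(D)\,\|\,\mathcal O_J(D')\big)\le\lambda\rho$$

for all $\lambda>1$, all $J$ with $|J|\le q$, and all data sets $D,D'$ that differ only at one client outside $J$.

This is network privacy in the zero-concentrated form of [22]. By the conversion in [22], it implies the $(\varepsilon,\delta)$-network privacy used in [1], with $\varepsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.

**Theorem 4.5.** Algorithm 1 is $(q,\rho)$-private for arbitrary data. This remains true if the entire route and all iterates are added to every view.

### 4.3 Analysis on Optimality

We compare with all protocols that run in synchronous steps and send messages of any size along edges. Routes and messages may depend on the data. A client accesses its losses through **probes**: it chooses a point and receives the values and available derivatives of $f_i,\ell_i^{\rm s},\ell_i^{\rm q}$ there. At most $Q$ probes are made in total. The output may depend on all coins and all probe answers, and need not be private.

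The **unit class** consists of the instances satisfying Assumption 4.1 with $G_0=M=M_2=\Delta=1$ and $w_0=0$.

**Theorem 4.6.** For every $q\ge1$ there are constants $c_q,C_q,\kappa_q>0$ with the following property. Let $\mathcal G$ be connected, $\rho\le1$, $n\ge C_q$ and $d\ge C_q\log(nQ)$. Suppose that

$$\Lambda\ge\kappa_q\Lambda_0\qquad\text{or}\qquad n\ge d^2/\rho^2.$$

Then every $(q,\rho)$-private protocol with at most $Q$ probes has an instance in the unit class on which $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge c_q\Lambda^2$.

**Corollary 4.7.** Under these conditions, and for $Q\ge C_qn^3$, the minimax value of $\mathbb E\|\nabla\mathcal L(\hat w)\|^2$ over the unit class is $\Theta_q(\Lambda^2)$. It is attained in $O((\gamma^{-1}+p^{-1})\Lambda^{-2}n\log n)$ expected hops.

*Proof.* If $\Lambda>1/2$, output $w_0$. Otherwise a minimizing $N$ is nonempty and has $\epsilon_N\le12\Lambda^2\le L\Delta$. Apply Theorems 4.3 and 4.5 with $\epsilon=12\Lambda^2$. Since $\Lambda\ge n^{-2/3}$, this uses $nR=O(n^{7/3})$ probes. Theorem 4.6 gives the converse. ∎

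A guard set within a factor $O_q(1)$ of optimal can be found in polynomial time for fixed $q$; see the remark after Lemma B.1.

## 5 Examples

The table gives $\Lambda$ up to constants depending on $q$, with every entry capped at $1$.

| Network | $q$ | Guards | $\Lambda$ |
|---|---|---|---|
| $(q+1)$-connected | any | any $q+1$ clients | $\Lambda_0$ |
| Path | $1$ | both ends | $\Lambda_0$ |
| $k\ge2$ equal paths joined at a hub | $1$ | the $k$ tips | $k^{1/3}\Lambda_0$ |
| Clique with $k\le n/2$ leaves attached | $1$ | two clique vertices, and all leaves or none | $\Lambda_0+\min\{k/n,\;k^{1/3}\Lambda_0\}$ |
| Star, or maximum degree at most $q$ | any | everyone | $n^{1/3}\Lambda_0$ |

A path achieves the trusted-server rate although every interior client is a cut vertex. A 3-connected, 3-regular expander achieves that rate against two colluders, but only the local-privacy rate against three.

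## 6 Conclusion

GuardMeta converges at a $1/\epsilon$ rate with its privacy noise included and one model-sized message per hop. Its limiting accuracy balances the number of guards against the number of clients that can be cut off from them. In the regimes of Theorem 4.6, no query-efficient protocol improves on this balance by more than a factor depending on the coalition size.

## References

[1] H. Yang, J. T. Kwok. Communication-efficient and privacy-preserving decentralized meta-learning. arXiv:2406.13183, 2024.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.

[4] X. Mao et al. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. IEEE Trans. Signal Process., 2020.

[5] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

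[6] W. Powell, H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. ICML, 2024.

[7] E. Cyffers, A. Bellet. Privacy amplification by decentralization. AISTATS, 2022.

[8] E. Cyffers, A. Bellet, J. Upadhyay. Differentially private decentralized learning with random walks. ICML, 2024.

[9] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. Machine Learning, 2022.

[10] Y. Allouah et al. The privacy power of correlated noise in decentralized learning. ICML, 2024.

[11] Y. Fan, W. Luo, J. Zhang. Private decentralized optimization with noise reduction and bias correction. arXiv:2609.27658, 2026.

[12] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[13] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.

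[14] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[15] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately. ICML, 2024.

[16] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

[17] M. Bläser, A. Jakoby, M. Liśkiewicz, B. Manthey. Private computation: k-connected versus 1-connected networks. J. Cryptology, 2006.

[18] J. Kleinberg. Detecting a network failure. FOCS, 2000.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[20] P. Hubáček, E. Yogev. Hardness of continuous local search. SODA, 2017.

[21] A. McGregor et al. The limits of two-party differential privacy. FOCS, 2010.

[22] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

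[23] M. Cygan et al. *Parameterized Algorithms*, Chapter 8. Springer, 2015.

## A Possible Limitations

Theorem 4.6 does not cover the case where both $\Lambda<\kappa_q\Lambda_0$ and $n<d^2/\rho^2$. It concerns concentrated privacy and black-box access to the losses, and we do not prove it for general $(\varepsilon,\delta)$-privacy. Its constants deteriorate exponentially in $q$.

We do not claim that the hop count is optimal, and its $1/p$ term can be large on dense graphs. GuardMeta visits every client in each round and uses no Adam preconditioner. We report no experiments.

## B Proofs

### B.1 Proof of Proposition 4.2

The calculation follows [3]. Let $A=(1+\alpha M)^K\le e^{1/8}$. Each $u^i_k$ is $A$-Lipschitz, and

$$\nabla f_i(w)=J(w)\nabla\ell_i^{\rm q}(u^i_K(w)),\qquad J(w)=\prod_{k<K}\big(I-\alpha\nabla^2\ell_i^{\rm s}(u^i_k(w))\big).$$

We have $\|J\|\le A$. Replacing one factor at a time shows that $J$ is Lipschitz with constant $K\alpha M_2A^2\le A^2M_2/(8M)$. Thus $\|\nabla f_i\|\le AG_0$, and $\nabla f_i$ is Lipschitz with constant $A^2(M+G_0M_2/(8M))\le L$. ∎

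### B.2 Proof of Theorem 4.3

By Proposition 4.2, clipping is inactive. The balances sum to zero, so

$$g_r=\frac1n\sum_{i\notin X(N)}\nabla f_i(w_r)+e_r,$$

where $e_r$ is the guard noise accumulated since the last multiple of $\tau$. Its increments are martingale differences. The increment in round $r$ has conditional second moment $4\nu^2\Gamma_r^2\rho/\rho_r$. This equals $8\nu^2G^2\lceil R/\tau\rceil$ when $\tau$ divides $r$, and $2\nu^2R\|g_{r-1}\|^2$ otherwise.

An increment of the second kind affects at most $\tau-1$ rounds. Since $\tau-1\le1/(8\nu^2R)$ and $\lceil R/\tau\rceil\le1+8\nu^2R^2$,

$$\sum_{r<R}\mathbb E\|e_r\|^2\le8\nu^2G^2R(1+8\nu^2R^2)+\frac14\sum_{r<R}\mathbb E\|g_r\|^2. \tag{1}$$

Smoothness gives

$$4L\big(\mathcal L(w_r)-\mathcal L(w_{r+1})\big)\ge\|\nabla\mathcal L(w_r)\|^2+\tfrac12\|g_r\|^2-\|g_r-\nabla\mathcal L(w_r)\|^2.$$

The last squared norm is at most $2G^2|X(N)|^2/n^2+2\|e_r\|^2$. Sum over $r$ and use (1). The terms $\|g_r\|^2$ cancel, leaving

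$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le\frac{4L\Delta}R+2G^2\frac{|X(N)|^2}{n^2}+16G^2\nu^2+128G^2\nu^4R^2.$$

As $L\Delta/\epsilon\le R\le2L\Delta/\epsilon$ and $\epsilon\ge\epsilon_N$, this is at most $(4+16+512)\epsilon$.

It remains to count hops. The commute time of $i$ and $j$ is $n\,v^\top(I-P)^+v\le2n/\gamma$, where $v$ is the difference of their indicator vectors. Excursions from $i$ have mean length $n$ and begin with the edge $\{i,j\}$ with probability $P_{ij}$. By Wald's identity, any given edge is crossed from any starting point in expected time at most $H=2n/\gamma+n/p$.

Each block of $\lceil2H\rceil$ steps therefore crosses that edge with conditional probability at least $1/2$. After $k$ blocks, some edge remains uncrossed with probability at most $n^22^{-k}$. Each of the $3R$ phases thus has expected length $O(H\log n)$. ∎

### B.3 Proof of Theorem 4.5

Fix a coalition $J$ and a client $i\notin J$ whose data change. If $i$ is exposed, its data are never used. Otherwise its component in $\mathcal G-J$, which is a branch, contains a guard. Fix a simple path from $i$ to a guard within this component.

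Condition on the route, which is independent of the data. In each round, reveal to $J$ its own coins, the masks on its incident edges, and every client's contribution $x_l+\mathrm{bal}_l+\zeta_l$. These determine its view and the iterates.

Given the earlier revelations, only $x_i$ differs between the two data sets, by a vector $\delta$ with $\|\delta\|\le2\Gamma_r$. If $\Gamma_r=0$, nothing differs. Otherwise, shift one mask on each edge of the path by $\pm\delta$, and shift the guard's noise by $\pm\delta$. With appropriate signs, these shifts cancel the change in every contribution. None of the shifted variables is revealed separately.

The Gaussian shift formula and data processing bound the conditional divergence of order $\lambda$ by

$$\frac\lambda2\|\delta\|^2\Big(\frac{n}{n\sigma_r^2}+\frac1{\sigma_r^2}\Big)\le\lambda\rho_r.$$

Adaptive composition [22] and $\sum_r\rho_r\le\rho$ complete the proof. ∎

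### B.4 Proof of Theorem 4.6

We construct a valley that passes through many hidden directions, called keys. Some of the hints needed to follow it belong to a small group of clients. An accurate protocol makes the other clients discover many keys, which they cannot do if that group's hints are erased. Privacy limits how different these two runs can look. The first lemma tells us where to place the group.

#### Packing branches

Call two branches **separated** if they are disjoint and no edge joins them. Put $\mu=1+q4^q$ and $\kappa_q=4((q+1)\mu)^{1/3}$.

We use the bound on important separators [23] in the following form. Fix nonadjacent vertices $v,z$ of a graph. Consider the components of $v$ obtained by deleting at most $q$ other vertices that separate $v$ from $z$. At most $4^q$ of these components are maximal under inclusion.

**Lemma B.1.** If $\Lambda\ge\kappa_q\Lambda_0$, there are pairwise separated branches $C_l$, covering at most $n/2$ clients, and a number $h$ such that

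$$0<h\le\frac{16(q+1)d}{n\rho\Lambda^2},\qquad\sum_l\min\{|C_l|,h\}\ge\frac{\Lambda n}{8\mu}.$$

*Proof.* By connectedness, a branch that is not separated from $C$ either lies inside $C$ or meets $\partial C$.

Let $k=\lfloor(\Lambda/\Lambda_0)^3/(8(q+1))\rfloor\ge8\mu$ and $h=\Lambda n/k$. This $h$ satisfies the stated bound. Call a branch heavy if it has at least $h$ vertices, and give a branch $C$ the weight $\min\{|C|,h\}$.

Take a maximal separated family of inclusion-minimal heavy branches. If it has at least $k$ members, its weight is at least $\Lambda n$.

Otherwise, let $N$ consist of the boundary and one vertex of each member. Then $|N|\le(q+1)k$, so $|N|^{1/3}\Lambda_0\le\Lambda/2$. The definition of $\Lambda$ forces $|X(N)|\ge\Lambda n/2$. Every minimal heavy branch either belongs to the family or meets the boundary of a member. Hence every heavy branch contains a guard.

The inclusion-maximal branches without guards cover $X(N)$, and none is heavy. Each vertex lies in at most $4^q$ of them, by the separator bound with a new vertex $z$ adjacent to all guards. Repeatedly select a largest remaining one and discard those not separated from it. Each discarded branch meets the selected boundary, so a selection discards at most $q4^q$ others, none larger than itself. The selected branches have weight at least $|X(N)|/\mu$.

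In both cases we have a separated family of weight at least $\Lambda n/(2\mu)$. Each member weighs at most $h\le\Lambda n/(8\mu)$, so the family splits into two parts of weight at least $\Lambda n/(8\mu)$ each. One part covers at most $n/2$ clients. ∎

*Remark.* The same construction finds near-optimal guards. Suppose $\Lambda<1$, let $N^*$ be optimal, and put $k^*=(\Lambda/\Lambda_0)^3\ge|N^*|$ and $h=\Lambda n/k^*$. A separated family has at most $k^*$ members meeting $N^*$, and its other members have total size at most $\Lambda n$. The construction therefore gives $|N|\le2(q+1)k^*$ and $|X(N)|\le2\mu\Lambda n$. There are $O(n^{q+1})$ branches, so all integer thresholds can be tried in polynomial time.

#### The valley

Let $m=\lfloor(d-1)/3\rfloor$. Write $w=(t,x^{(0)},x^{(1)},x^{(2)})$ with $t\in\mathbb R$ and $x^{(j)}\in\mathbb R^m$, ignoring any remaining coordinates. For unit vectors $\theta_1,\dots,\theta_{2S}$, the keys, put

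$$y(x)=\frac x{\sqrt{1+\|x\|^2}},\qquad y_k=y(x^{(k\bmod3)}),\qquad\phi_k=\langle\theta_k,y_k\rangle,\qquad\phi_0\equiv1.$$

Fix a $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0\le\psi'\le2$. Define

$$A_k=\psi(4\phi_k-1),\qquad B_k=\psi(8\phi_k-1),$$

$$\chi_0=1-\psi(t),\qquad\chi_k=\psi(t-k+1)-\psi(t-k)\quad(k\ge1),$$

$$\omega_k=\psi(2(t-k)+1)-\psi(2(t-k)-2).$$

Thus $A_k>0$ implies $B_k=1$. Also, $\omega_k=1$ on $[k,k+1]$ and vanishes outside $(k-\frac12,k+\frac32)$. The valley and the hints are

$$\Phi=33\,t\Big(1-2\sum_{k=0}^{2S}\chi_kA_k\Big)+\frac18\sum_{j=0}^2\sqrt{1+\|x^{(j)}\|^2},$$

$$H_k=\omega_k\big[B_k(1+\phi_{k+1})+B_{k+1}(1+\phi_k)\big]\qquad(0\le k<2S).$$

**Lemma B.2.** Let $F=\Phi-\sum_k\beta_kH_k$, where all $\beta_k\in[\frac12,2]$. If $\|\nabla F(w)\|<1/16$, then $\phi_{2S}(w)>1/4$.

*Proof.* We begin with a claim about one block $x$. Let $\theta$ be a unit vector, $\phi=\langle\theta,y(x)\rangle\le\frac12$ and $\Pi\ge\frac12$. Then $g=y/8-\Pi\nabla_x\phi$ has norm at least $1/16$.

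To see this, write $r=\sqrt{1+\|x\|^2}$ and $\pi=\Pi/r\ge1/(2r)$, so that $g=y/8-\pi(\theta-\phi y)$. If $\phi<-\frac12$, then $\langle g,\theta\rangle\le-1/16$. If $|\phi|\le\frac12$, use $\langle y,\theta-\phi y\rangle=\phi/r^2$, $\|\theta-\phi y\|\ge1-\phi^2\ge\frac34$ and $r^{-2}\le2\pi$ to obtain

$$\|g\|^2\ge\frac{\|y\|^2}{64}-\frac\pi{8r^2}+\frac{9\pi^2}{16}\ge\frac{\|y\|^2}{64}+\frac{5\pi^2}{16}\ge\frac{\|y\|^2+r^{-2}}{64}=\frac1{64}.$$

Now suppose $\|\nabla F\|<1/16$ and $\phi_{2S}\le1/4$. At most one $\omega_k'$ is nonzero at any $t$, so $|\partial_t\sum_k\beta_kH_k|\le2\cdot4\cdot4=32$. It suffices for a contradiction to show $|\partial_t\Phi|=33$. This holds if $t\le0$, and also if $t\ge2S$, because $A_{2S}=0$.

Let $t\in[k,k+1]$ with $0\le k<2S$. Regard the $\phi_l$ as separate arguments of $F$, and put $\Pi_l=-\partial F/\partial\phi_l$. Every term of $\Pi_l$ is nonnegative, and $\Pi_l=0$ unless $|t-l|<3/2$. Consequently, for $l\in\{k,k+1\}$ with $l\ge1$, the gradient of $F$ in block $l\bmod3$ is exactly $y_l/8-\Pi_l\nabla\phi_l$.

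If $A_k>0$, then $\Pi_{k+1}\ge\beta_kB_k\ge\frac12$, and the claim forces $A_{k+1}=1$. In the same way, $A_{k+1}>0$ forces $A_k=1$, which is automatic for $k=0$. Hence $A_k=A_{k+1}\in\{0,1\}$. On this interval $\chi_k+\chi_{k+1}=1$ and the other $\chi_l$ vanish, so $|\partial_t\Phi|=33$. ∎

#### The random instance

Set $a=c_1\Lambda$ and $S=\lceil1/a\rceil$. The constant $c_1>0$ is chosen small in terms of $q$, and $C_q$ is then chosen large. Since $\Lambda\ge n^{-2/3}$, we may assume $an\ge400$ and $S\le n$.

We choose a set $U$ with $|U|\ge n/2$, and bits $\xi_i$ for $i\notin U$. A client with $\xi_i=1$ is a **holder**.

- **Case I: $\Lambda\ge\kappa_q\Lambda_0$.** Let $U$ be the complement of the branches of Lemma B.1. For $c_1\le1/(8\mu)$, we can choose $0<s_l\le\min\{|C_l|,h\}$ with $\sum_ls_l=an$. Independently in each $C_l$, take $\lfloor s_l\rfloor$ or $\lceil s_l\rceil$ holders, with mean $s_l$.
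- **Case II: $\Lambda<\kappa_q\Lambda_0$ and $n\ge d^2/\rho^2$.** Take any $\lceil an\rceil$ holders, and let $U$ be the other clients.

The number of holders lies in $[an/2,2an]$ with probability at least $0.99$. In Case I this follows from Chebyshev's inequality, since its variance is at most $an$.

Draw the keys independently and uniformly from $\{\pm m^{-1/2}\}^m$. For each odd $k$, draw independent $\mathcal N(0,I/m)$ vectors indexed by $U$ and subtract their average. Call the results $z_{k,i}$. Put $a'=an/|U|\le2a$. All support losses are zero, so the meta-losses equal the query losses, which we define by

$$f_i=c_0\Big(a\Phi-\xi_i\sum_{k\text{ even}}H_k\Big)\qquad(i\notin U),$$

$$f_i=c_0\Big(a\Phi-\sum_{k\text{ odd}}\big[a'H_k+\omega_kB_k\langle z_{k,i},y_{k+1}\rangle\big]\Big)\qquad(i\in U).$$

Since $\sum_iz_{k,i}=0$, we have $\mathcal L=c_0aF$. Here $\beta_k=1$ for odd $k$, and $\beta_k=\sum_i\xi_i/(an)$ for even $k$.

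Let $\mathcal A$ be the event that all $\|z_{k,i}\|\le2$. Gaussian concentration gives $\Pr(\mathcal A)\ge1-nSe^{-m/2}\ge0.99$.

The first three derivatives of $y$ have dimension-free operator-norm bounds, and only a bounded number of terms are active at each $t$. The first three derivatives of $\Phi$ are therefore $O(S)$. Moreover, $\Phi\ge-33(2S+1)$ and $\Phi(0)=3/8$. On $\mathcal A$, the hint terms and their first three derivatives are $O(1)$. As $aS\le2$, a small absolute constant $c_0$ places the instance in the unit class on $\mathcal A$, for every choice of $\xi$.

#### What the probes can find

A point **touches** $k\ge1$ if $\phi_k>1/8$ there. At any other point, $A_k$ and $B_k$ vanish with all their derivatives. By Hoeffding's inequality, a point independent of $\theta_k$ touches $k$ with probability at most $e^{-m/128}$.

Number the probes in time order, breaking ties by client. Put

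$$b=\Big\lfloor\min\Big\{\frac n4,\frac1{2048a^2}\Big\}\Big\rfloor\ge1.$$

**Lemma B.3.** With probability at least $0.99$, the following holds. If the output touches $2S$, then for every odd $k$, at least $b$ clients of $U$ make a probe touching $k$.

*Proof.* Fix an odd $k$, and consider the truncated instance obtained by setting $A_l=B_l=0$ for all $l>k$. The original and truncated runs agree up to and including the choice of the first probe or output that touches an index above $k$.

The truncated instance does not depend on $\theta_l$ for $l>k+1$. It depends on $\theta_{k+1}$ and the $z_{k,i}$ only through

$$v_i=a'\theta_{k+1}+z_{k,i}\qquad(i\in U).$$

The vector $v_i$ is used only when client $i$ makes a probe touching $k$. Stop the truncated run before it would use a $(b+1)$-st such vector. Conditionally on the keys, the $v_i$ are exchangeable. We may therefore generate the stopped run by supplying $b$ fixed members of this family in order of first use.

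In each coordinate, these $b$ vectors have covariance $m^{-1}(I_b-\mathbf 1\mathbf 1^\top/|U|)$. The eigenvalue in direction $\mathbf 1$ is at least $1/(2m)$, because $b\le|U|/2$. Compare their law with the law in which the mean $a'\theta_{k+1}$ is removed. Under the latter law, the likelihood ratio has second moment at most

$$\exp(2mb\,a'^2)\le e^{m/256},$$

and every probe is independent of $\theta_{k+1}$. By Cauchy–Schwarz, a given probe or output of the stopped run touches $k+1$ with probability at most $(e^{m/256}e^{-m/128})^{1/2}=e^{-m/512}$. The same bound holds for larger indices, by independence.

If the conclusion fails for $k$, the stopped run touches an index above $k$. A union bound gives total failure probability at most $2S^2(Q+1)e^{-m/512}\le0.01$. ∎

For $J\subseteq U$, let $Z_J$ be the number of odd indices touched by probes of clients in $J$. Let $\mathbb E_0$ denote expectation when all $\xi_i$ are set to zero.

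**Lemma B.4.** $\mathbb E_0\exp(mZ_J/256)\le2$.

*Proof.* When $\xi=0$, the even hints are absent. For odd $k$, call $(\theta_k,\theta_{k+1},(z_{k,i})_i)$ packet $k$. The $S$ packets are independent. A probe touching neither $k$ nor $k+1$ receives an answer that does not involve packet $k$.

Fix a set $W$ of packets and proposed first-touch times $t_k\in\{1,\dots,Q\}$ for $k\in W$. Modify the run by deleting the terms of packet $k$ from all answers before probe $t_k$. If the proposed times are the true ones, the run is unchanged.

In the modified run, probe $t_k$ depends on no packet $l\in W$ with $t_l\ge t_k$. Expose the packets of $W$ in order of their proposed times. Each is touched at its proposed time with conditional probability at most $2e^{-m/128}$. Summing over the times, all packets of $W$ are touched with probability at most $(2Qe^{-m/128})^{|W|}$.

Expanding the exponential as a product over packets now gives

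$$\mathbb E_0e^{mZ_J/256}\le\big(1+2Qe^{-m/256}\big)^S\le2.\qquad∎$$

#### What privacy permits

Fix keys and vectors $z_{k,i}$ in $\mathcal A$. For $J\subseteq U$, let $\mathsf K_J$ be the Kullback–Leibler divergence of the law of $\mathcal O_J$ with holders from its law with $\xi=0$.

We use group privacy [22, Proposition 1.9]: if changing one client gives $D_\lambda\le\lambda\rho$ for all $\lambda>1$, then changing $s$ clients gives $D_\lambda\le\lambda s^2\rho$. In particular, the Kullback–Leibler divergence is at most $s^2\rho$.

**Lemma B.5.** In Case I, $\mathsf K_U\le112(q+1)c_1^2\,d/a$. In Case II, $\mathsf K_{\{j\}}\le4(c_1\kappa_q)^3\,d/a$ for every $j\in U$.

*Proof.* In Case II, group privacy gives $\mathsf K_{\{j\}}\le4\rho a^2n^2=4(a/\Lambda_0)^3d/a$, and $a<c_1\kappa_q\Lambda_0$.

In Case I, the set $U$ need not be an allowed coalition, so we decompose its view. Let $\mathcal T_l$ consist of the public coins and the messages between $C_l$ and $\partial C_l$. Because the branches are separated, $\partial C_l\subseteq U$, and $C_l$ communicates with no one else.

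The branches have independent private coins and independent holders. Given the past view of $U$, their next outgoing messages are therefore independent. The conditional law for $C_l$ depends only on the past of $\mathcal T_l$ and on the distribution of holders in $C_l$. The clients of $U$ follow the same rules in both experiments.

The chain rule gives $\mathsf K_U=\sum_l\mathsf k_l$, where $\mathsf k_l$ is the sum over time of the expected conditional divergences of the messages leaving $C_l$. Now apply the chain rule to the two-party interaction between $C_l$ and the rest of the network. It shows that $\mathsf k_l$ is exactly the divergence of the law of $\mathcal T_l$ with holders from its law when only the holders in $C_l$ are erased.

The transcript $\mathcal T_l$ is part of the view of $\partial C_l$, which is an allowed coalition. By joint convexity, we may condition on the holders outside $C_l$. If $s_l\ge1$, convexity and group privacy give $\mathsf k_l\le\rho\lceil s_l\rceil^2\le4\rho s_l^2$.

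If $s_l<1$, let $\mathsf P_1$ and $\mathsf P_0$ be the conditional laws with one holder and with none. Then

$$\mathrm{KL}\big((1-s_l)\mathsf P_0+s_l\mathsf P_1\,\|\,\mathsf P_0\big)\le s_l^2\,\chi^2(\mathsf P_1\|\mathsf P_0)\le s_l^2(e^{2\rho}-1)\le7\rho s_l^2.$$

Therefore

$$\mathsf K_U\le7\rho\sum_ls_l^2\le7\rho h\,an\le\frac{112(q+1)\,ad}{\Lambda^2}=\frac{112(q+1)c_1^2\,d}{a}.\qquad∎$$

#### Completing the proof

Suppose that $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le(c_0a/32)^2$ throughout the unit class. Markov's inequality and Lemmas B.2 and B.3 show that, with probability at least $1/2$, the event $\mathcal A$ holds and every odd index is touched by at least $b$ clients of $U$.

In Case I, take $J=U$. Then $\mathbb E[\mathbf 1_{\mathcal A}Z_J]\ge S/2$.

In Case II, $n\ge d^2/\rho^2$ gives $\Lambda_0^2\le1/n$, and hence $a^2\le c_1^2\kappa_q^2/n$. For small $c_1$, we get $b=\lfloor n/4\rfloor\ge n/5$. Averaging over clients yields a singleton $J\subseteq U$ with $\mathbb E[\mathbf 1_{\mathcal A}Z_J]\ge S/10$.

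For fixed keys and vectors $z_{k,i}$, the losses of $J$ are the same with and without holders. Thus $Z_J$ is the same function of $\mathcal O_J$ in both experiments. The Donsker–Varadhan inequality and $\log x\le x-1$ give

$$\mathsf K_J\ge\frac m{256}\,\mathbb E[Z_J\mid\theta,z]-\Big(\mathbb E_0\big[e^{mZ_J/256}\mid\theta,z\big]-1\Big).$$

The term in parentheses is nonnegative. Multiply by $\mathbf 1_{\mathcal A}$, average, and apply Lemma B.4:

$$\sup_{(\theta,z)\in\mathcal A}\mathsf K_J\ge\frac{mS}{2560}-1\ge c_2\,\frac da,$$

where $c_2>0$ is an absolute constant. For sufficiently small $c_1$, depending only on $q$, this contradicts Lemma B.5. The theorem follows with $c_q=(c_0c_1/32)^2$. ∎
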